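# OPTIMAL WORD LENGTH FOR DISCRIMINANT ANALYSIS OF HIDDEN MARKOV SEQUENCES WITH EXPONENTIAL FORGETTING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Character sequences are often classified by their counts of words of a fixed length $k$. These counts are sufficient for Markov models, but in general not for hidden Markov models. We study how much is lost for stationary sources of rank at most $m$ whose conditional letter probabilities are bounded below and forget the past at a given exponential rate. These include $m$-state hidden Markov models with transition and emission probabilities bounded below. We show that a linear classifier based on the counts has misclassification probability at most $\Delta_B^{1-\varepsilon}$, where $\Delta_B$ is the Bayes risk, once $k$ exceeds a constant multiple of $m+\log(1/\varepsilon)$. For such $k$, the counts are also $\varepsilon$-sufficient in Le Cam's sense for the entire family of sources. Both results hold for every sequence length $d$ and need no identifiability or separation condition. With matching lower bounds, we find that the worst-case word length needed for excess risk $\varepsilon$ has order $\min\{d,\ \min(m,\log d)+\log(1/\varepsilon)\}$, for $m\ge2$ and fixed alphabet, positivity and forgetting constants.

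*Key words and phrases:* Approximate sufficiency, Bayes risk, hidden Markov model, Le Cam deficiency, linear classifier, matrix products, word frequency.

## 1. Introduction

We start with two situations in which a long sequence is replaced by a table of word counts. In metagenomics, fragments of DNA containing thousands of nucleotides are assigned to organisms by the frequencies of words of length four (Teeling et al. (2004)). In text processing, the language of a document is recognized from the frequencies of short strings of characters (Cavnar and Trenkle (1994)). In both cases the words remain short however long the sequence is, although there is little reason to think that the sequence is a Markov chain of low order. For DNA, hidden Markov models (HMMs) are a standard alternative (Churchill (1989)). The likelihood of an HMM is in general not a function of the counts of words of any fixed length.

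Dutta, Chaudhuri, and Ghosh (2014) studied classifiers that are linear in word counts. They proved Bayes risk consistency under Markov models. Without a Markov assumption, they showed that their classifier based on regression depth approaches the best *linear* classifier. In their simulation with HMMs, classifiers based on words had error rates between 0.4269 and 0.4367, against a Bayes error of 0.4245, and did better than a classifier fitted by the Baum–Welch algorithm. Their theorems do not explain why the best linear classifier should be so close to the Bayes classifier, nor how long the words have to be for this to happen. These are the questions addressed here.

Let $S$ be an alphabet of $s\ge2$ letters. Write $|w|$ for the length of a word $w$, which may be empty, and $uv$ for the concatenation of $u$ and $v$. A *source* $P$ is the law of a stationary process with values in $S$. We write $P(w)$ for the probability of seeing $w$ at a given place, and $P(v|w)=P(wv)/P(w)$. A sequence $\mathbf x=x_1\cdots x_d$ is drawn from one of $J$ sources $P_1,\ldots,P_J$, with positive prior probabilities $\pi_1,\ldots,\pi_J$. The Bayes classifier maximizes $\pi_jP_j(\mathbf x)$, and its misclassification probability is denoted by $\Delta_B$.

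Let $f_{\mathbf x}(w)$ be the number of occurrences of $w$ in $\mathbf x$, overlaps included. For $1\le k\le d$, let $\mathbf T_k(\mathbf x)$ consist of the counts $f_{\mathbf x}(w)$, $w\in S^k$, and the indicators that specify the first $k-1$ letters of $\mathbf x$. Constants, and the vectors $\mathbf T_j$ with $j\le k$, are linear functions of $\mathbf T_k$. A classifier is *linear in $\mathbf T_k$* if it selects the largest of $J$ linear functions of $\mathbf T_k$.

Section 2 states our positivity, forgetting and rank conditions, and shows that under them a word length not depending on $d$ makes linear classifiers nearly optimal. Section 3 extends this to all decision problems with bounded loss. Section 4 uses two examples to determine the order of the optimal word length. Section 5 has some closing remarks, and the proofs are collected in the Appendix.

## 2. Linear Classifiers for Hidden Markov Models

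Fix $0<\delta<1/s$, $B>0$ and $0<\rho<1$. For $m\ge1$, let $\mathcal G_m$ be the family of sources satisfying the following conditions.

**(C1)** $P(a|w)\ge\delta$ for every letter $a$ and word $w$.

**(C2)** $|\log P(v|uw)-\log P(v|w)|\le B\rho^{|w|}$ for all words $u,v,w$.

**(C3)** The infinite matrix $(P(uv))_{u,v}$, indexed by words, has rank at most $m$.

These conditions refer only to the observed process. The following fact is standard (see, e.g., Cappé, Moulines, and Rydén (2005, Chapter 4)).

**Fact 1:** *Every stationary HMM with at most $m$ hidden states satisfies (C3). If its emission probabilities are at least $\delta$ and its transition probabilities are at least $\alpha\in(0,1)$, it also satisfies (C1) and (C2), with $B=1/\alpha$ and $\rho=1-\alpha$.*

The transition matrix may be singular, and different states may have the same emission probabilities. Thus $\mathcal G_m$ contains overfitted and non-identifiable models.

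Fix also $\theta\in(\rho,1)$. Throughout, $C$ and $c$ denote positive constants that depend only on $s,\delta,B,\rho,\theta$, and they may change from one occurrence to the next. They never depend on $m$, $k$, $d$, the sources or the priors.

The Markov approximation of order $k-1$ to $P$ is
$$P^{[k]}(\mathbf x)=P(x_1\cdots x_{k-1})\prod_{t=k}^dP(x_t|x_{t-k+1}\cdots x_{t-1}).$$
Its logarithm is linear in $\mathbf T_k(\mathbf x)$. Hence the classifier that maximizes $\pi_jP_j^{[k]}(\mathbf x)$ is linear in $\mathbf T_k$. Let $\Delta_k$ be its misclassification probability, with ties broken in any way.

**Theorem 1.** *There is a constant $C$ such that, for all $m\ge1$, $J\ge2$, $1\le k\le d$, all $P_1,\ldots,P_J\in\mathcal G_m$ and all priors,*
$$\Delta_k\le\Delta_B^{\,1-\varepsilon},\qquad\text{where }\ \varepsilon=J^3C^m\theta^k.$$
*In particular, $\Delta_k-\Delta_B\le\varepsilon$.*

For fixed sources and $d\to\infty$, the linear classifier therefore retains at least the fraction $1-\varepsilon$ of the Bayes error exponent. The theorem also covers sources that approach one another as $d$ grows, so that the Bayes risk does not vanish.

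It is not claimed that $P^{[k]}$ is close to $P$. Unless $P$ is Markov of order $k-1$, the two laws become mutually singular as $d\to\infty$. What makes the theorem true is that the errors of the Markov approximations cancel in the likelihood ratio of two nearby sources. To state this, put
$$g(a|w)=\log\frac{P(a|w)}{Q(a|w)},\qquad \eta=\eta(P,Q)=\sup_{a,w}|g(a|w)|.$$

**Proposition 1.** *For all $P,Q\in\mathcal G_m$, letters $a$ and words $u,w$,*
$$|g(a|uw)-g(a|w)|\le C^m\,\theta^{|w|}\,\eta. \tag{2.1}$$
*Further, there is an integer $\ell\le Cm$, not depending on $P$ and $Q$, such that*
$$\eta\le C^m\max_{|w|=\ell}|P(w)-Q(w)|. \tag{2.2}$$

The left side of (2.1) is obviously at most $2\eta$, and at most $2B\rho^{|w|}$. The proposition gives a bound in which the two small factors multiply. This is the only place where (C3) is used.

Theorem 1 applies directly to the regression depth classifier of Dutta, Chaudhuri, and Ghosh (2014). For two classes with known priors, that classifier minimizes the prior-weighted training error over rules linear in $\mathbf T_k$. It chooses $k\in\{1,\ldots,\bar k\}$ by $V$-fold cross-validation, each class being divided evenly among the folds.

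**Corollary 1.** *Let $P_1,P_2\in\mathcal G_m$ and $\bar k\le d$, and suppose there are at least $n\ge V\ge2$ independent training sequences from each class. The misclassification probability of the cross-validated regression depth classifier is at most*
$$\Delta_B+C^m\theta^{\bar k}+C_V(s^{\bar k}/n)^{1/2},$$
*where $C_V$ depends only on $V$.*

If $\bar k\to\infty$ and $s^{\bar k}/n\to0$, this classifier is thus Bayes risk consistent, uniformly over $\mathcal G_m$ and over all $d\ge\bar k$. It uses no knowledge of $m$.

Several earlier results relate HMMs to short words. The classical forgetting argument, which goes back to Baum and Petrie (1966), gives
$$|\log P(\mathbf x)-\log P^{[k]}(\mathbf x)|\le Bd\rho^{k-1}. \tag{2.3}$$
This requires $k$ of order $\log d$, and so a number of features that grows as a power of $d$. Sharan et al. (2018) showed, without any forgetting assumption, that a window of length $(\log m)/\varepsilon$ predicts an $m$-state HMM with Kullback–Leibler loss $\varepsilon$ per letter. That loss accumulates along the sequence. Kiefer and Sistla (2016) obtained exponentially small error probabilities for a fixed pair of distinguishable HMMs.

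It is classical that the probabilities of words of length $2m-1$ determine a source among those of rank at most $m$ (Gilbert (1959); Paz (1971)), and (2.2) is a stable form of this kind of statement. The closest result that we know is due to Abraham, Gassiat, and Naulet (2023). For two-state HMMs that are close to independent, they bound the Kullback–Leibler divergence by a multiple of $d$ times the squared distance between the laws of three consecutive letters. Wieczyński (2026) proves stable recovery of unifilar models from word probabilities under separation conditions. These results do not say whether the *observed counts* retain nearly all the information in the sequence.

## 3. Approximate Sufficiency of Word Counts

In Theorem 1 the coefficients of the classifier depend on the competing sources. We now show that a single randomization, which does not depend on the source, turns the counts into a sample with nearly the correct distribution. Let $\mathbf X=(\mathbf X_1,\ldots,\mathbf X_n)$ consist of independent sequences of length $d$ from $P$, and write $P$ also for their joint law. Let $\mathbf T=\sum_i\mathbf T_k(\mathbf X_i)$ be the pooled counts.

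**Theorem 2.** *There is a constant $C$ with the following property. Let $m,n\ge1$ and $k\le d$, and suppose that $\varepsilon=C^m\theta^k<1$. Then there is a Markov kernel that, given $\mathbf T$, produces $n$ sequences with the same pooled counts, and whose output has a law $P'$ satisfying*
$$E_P\left|\log\frac{P(\mathbf X)}{P'(\mathbf X)}\right|\le\varepsilon\qquad\text{for every }P\in\mathcal G_m.$$
*In particular, the total variation distance between $P$ and $P'$, and the Kullback–Leibler divergence $E_P\log(P/P')$, are at most $\varepsilon$.*

Thus the deficiency of the counts relative to the complete data, in the sense of Le Cam (1964), is at most $\varepsilon$. For any loss with values in $[0,1]$ and any procedure that uses the sequences, some procedure that uses only $\mathbf T$ has risk within $\varepsilon$ of it at every source in $\mathcal G_m$. This covers estimation, and tests about the number of hidden states. Also, for every prior on $\mathcal G_m$, the conditional mutual information between the source and the data, given $\mathbf T$, is at most $\varepsilon$. The dimension of $\mathbf T$ does not depend on $n$ or $d$.

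Exact sufficiency of transition counts for Markov chains is reviewed in Billingsley (1961). For HMMs, Rydén (1994) obtained asymptotically normal estimators from blocks of fixed length, and Bickel and Ritov (1996) proved local asymptotic normality. Those results are asymptotic and concern a fixed parameter value. Theorem 2 holds in finite samples and over the whole family, including its singular points. Our kernel resamples under a discretized preliminary estimate, a device due to Le Cam (see Le Cam (1986)).

## 4. Examples and the Optimal Word Length

Call two of the letters 0 and 1, and write $1^r$ for a run of $r$ ones. Both of our examples use the words
$$U_1=00\,1^{k+2}\,0\,1^{k}\,01,\qquad U_2=00\,1^{k+1}\,0\,1^{k+1}\,01,$$
of length $h=2k+7$. Replacing one by the other in a sequence does not change $\mathbf T_k$. Rearrangements that preserve word counts are familiar in string matching (see Ukkonen (1992)).

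In the first example, class $j$ consists of independent uniform letters, among which copies of $U_j$ are inserted at a low rate. This is a motif model of the kind used by Reinert et al. (2009) to study the power of word count statistics.

**Proposition 2.** *For every $k\ge1$, there are two HMMs with $2k+8$ states, both in $\mathcal G_{2k+8}$, with the following properties under equal priors. Every classifier that depends only on $\mathbf T_k$ has misclassification probability at least $0.4$ for all $d\ge k$, whereas $\Delta_B\le0.1$ for $d\ge C^k$.*

In the second example, one class consists of independent uniform letters. In the other, the runs of ones have lengths drawn from a mixture of two geometric distributions.

**Proposition 3.** *For every $k\ge1$ and $d\ge2k+7$, there are two sources in $\mathcal G_2$ and priors for which every classifier that depends only on $\mathbf T_k$ has misclassification probability at least $\Delta_B+c^k$. Here $0<c<1$, and the sources are HMMs with at most three states.*

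Define $k_{\rm lin}$ to be the least $k\le d$ such that, in every two class problem with sources in $\mathcal G_m$ and arbitrary priors, some classifier linear in $\mathbf T_k$ has misclassification probability at most $\Delta_B+\varepsilon$. Define $k_{\rm all}$ in the same way, allowing all classifiers that depend only on $\mathbf T_k$. Let $k_{\rm suf}$ be the least $k\le d$ for which one kernel, applied to $\mathbf T_k$, reproduces the law of a single sequence to within $\varepsilon$ in total variation for every source in $\mathcal G_m$. In each case $k=d$ qualifies.

**Theorem 3.** *For $m\ge2$, $d\ge2$ and $0<\varepsilon\le1/4$, each of $k_{\rm lin}$, $k_{\rm all}$ and $k_{\rm suf}$ lies between two positive multiples of*
$$\min\Big\{d,\ \min(m,\log d)+\log\frac1\varepsilon\Big\}.$$
*The multiples depend only on $s,\delta,B,\rho$. For $m\ge3$, the same holds if $\mathcal G_m$ is restricted to its members that are HMMs with at most $m$ states.*

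For fixed $\varepsilon$, the required word length therefore grows like $\log d$ until it is comparable with the number of hidden states, and it stays of that order afterwards. Nonlinear functions of the counts can reduce it by at most a constant factor.

## 5. Concluding Remarks

Under (C1)–(C3), counts of words of length $O(m+\log(1/\varepsilon))$ do for hidden Markov models, up to an error $\varepsilon$, what transition counts do for Markov chains. They are sufficient, and they make the optimal class boundaries linear. The order of this word length cannot be improved for long sequences.

Our constants are large and deteriorate as $\delta\to0$ or $\rho\to1$. The theorems thus describe orders of magnitude, and do not replace cross-validation in practice. We make no claim for sources that violate (C1) or (C2), or for position-specific signals such as splice junctions, which are not stationary.

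## Appendix: Proofs and Mathematical Details

We often use the inequality $|e^y-e^{y'}|\le\max(e^y,e^{y'})|y-y'|$. Since $m\ge1$, constant factors and powers of $m$ can be absorbed in $C^m$.

**Proof of Fact 1.** Conditioning on the hidden state at the first letter of $v$ writes $P(uv)$ as a sum of at most $m$ products of a function of $u$ and a function of $v$. This gives (C3), and (C1) is clear.

Let $w$ occupy times $1,\ldots,j$. Given $w$, with or without $u$ before it, the hidden states at times $0,\ldots,j$ form a Markov chain. Its transition probabilities are proportional to $p(i'|i)b_t(i')$, where $p$ is the original transition matrix and $b_t(i')$ is the probability of $w_t\cdots w_j$ given state $i'$ at time $t$. They do not involve $u$, and every row dominates $\alpha b_t(\cdot)/\sum_{i'}b_t(i')$. So the laws of the state at time $j$ given $uw$ and given $w$ are within $(1-\alpha)^j$ in total variation. The probability of $v$ given that state varies by a factor of at most $1/\alpha$, and (C2) follows. $\square$

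Proposition 1 rests on an inequality for products of linear maps. It is related to Theorem A of Bochi (2003) and Theorem 6 of Breuillard (2021), whose constants depend on the dimension. We need an absolute constant to get a word length linear in $m$. The proof uses Peetre's $K$-functional from interpolation theory (see Bergh and Löfström (1976)).

**Lemma 1.** *Let $|\cdot|_1$ and $|\cdot|_2$ be any two norms on a real vector space of dimension $n\ge1$, with operator norms $\|\cdot\|_1$ and $\|\cdot\|_2$. If $\|A_i\|_1\le\alpha$ and $\|A_i\|_2\le M$ for $1\le i\le r$, where $0<\alpha\le M$, then*
$$\|A_r\cdots A_1\|_2\le(8\alpha)^r(M/\alpha)^{n+1}.$$

**Proof.** By scaling, take $\alpha=1$. For $t>0$, define the norm
$$K(t,x)=\min\{|y|_2+t|z|_1:\ x=y+z\}.$$
It is continuous in $(t,x)$ and nondecreasing in $t$, and $K(t,x)/t$ is nonincreasing in $t$. Choose $0<t_-<t_+$ with $t_-|x|_1\le|x|_2\le t_+|x|_1$ for all $x$. Then $K(t_-,x)=t_-|x|_1$ and $K(t_+,x)=|x|_2$.

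*Step 1.* We find $t_-=t_0<\cdots<t_N=t_+$, with $N\le n+1$, such that
$$K(t,x)\le4\Big\{K(t_{i-1},x)+\frac t{t_i}K(t_i,x)\Big\}\quad\text{for all }x\text{ and }t\in[t_{i-1},t_i]. \tag{A.1}$$
Let $\Phi(a,b)$ be the maximum of $K(t,x)/\{K(a,x)+(t/b)K(b,x)\}$ over $t\in[a,b]$ and $|x|_1=1$. It is continuous, and $\Phi(a,a)=1/2$. Given $t_{i-1}<t_+$, let $t_i$ be the least $b\in(t_{i-1},t_+]$ with $\Phi(t_{i-1},b)=4$, and let $t_i=t_+$ if there is no such $b$. Then (A.1) holds. It remains to show that if $\Phi(t_{i-1},t_i)=4$ for $1\le i\le q$, then $q\le n$.

For each such $i$, choose $\lambda_i\in[t_{i-1},t_i]$ and $x_i$ with
$$K(\lambda_i,x_i)=1,\qquad K(t_{i-1},x_i)+\frac{\lambda_i}{t_i}K(t_i,x_i)=\frac14. \tag{A.2}$$
By the two monotonicity properties of $K$, the ratios $a_i=\lambda_i/t_{i-1}$ and $b_i=t_i/\lambda_i$ are at least 4. Let $x_i=y+z$ and $x_i=y'+z'$ be optimal decompositions at $t_{i-1}$ and $t_i$. Put
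$$u_i=z-z'=y'-y=x_i-(y+z').$$
These three expressions and (A.2) give, in turn,
$$|u_i|_1\le\frac1{4t_{i-1}},\qquad|u_i|_2\le\frac{b_i}4,\qquad K(\lambda_i,u_i)\ge1-|y|_2-\lambda_i|z'|_1\ge\frac34.$$
Take a linear functional $u_i^*$ with $u_i^*(u_i)\ge3/4$ and
$$|u_i^*(x)|\le K(\lambda_i,x)\le\min(|x|_2,\lambda_i|x|_1)\quad\text{for all }x.$$
Let $D_i=b_1\cdots b_{i-1}$, and consider the $q\times q$ matrix $H_{ij}=u_i^*(u_j)D_j/D_i$, which has rank at most $n$. For $j<i$,
$$|H_{ij}|\le\frac{b_j}{4\,b_j\cdots b_{i-1}}\le4^{-(i-j)}.$$
For $j>i$, we have $t_{j-1}=\lambda_ib_i\prod_{i<l<j}a_lb_l$, and so
$$|H_{ij}|\le\frac{\lambda_i\,b_i\cdots b_{j-1}}{4t_{j-1}}=\frac1{4\prod_{i<l<j}a_l}\le4^{-(j-i)}.$$
In each row the absolute values of the off-diagonal entries sum to at most $2/3$, while $H_{ii}\ge3/4$. Thus $H$ is invertible, and $q\le n$.

*Step 2.* Let $A$ be any of the maps. Applying $A$ to a decomposition of $x$ shows that $K(t_i,Ax)\le MK(t_i/M,x)$. Using (A.1) if $t_i/M\ge t_{i-1}$, and monotonicity otherwise, we get
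$$K(t_i,Ax)\le4MK(t_{i-1},x)+4K(t_i,x),\qquad1\le i\le N.$$
Also $K(t_0,Ax)\le K(t_0,x)$. Hence $G(x)=\max_{0\le i\le N}M^{-i}K(t_i,x)$ satisfies $G(Ax)\le8G(x)$. Since $M^{-N}|x|_2\le G(x)\le|x|_2$, the lemma follows. $\square$

**Proof of Proposition 1.** We may assume $\eta>0$. Define functions on words by $\phi^P_u(v)=P(v|u)$. By (C3), their span $\mathcal V_P$ has dimension at most $m$. Let $L$ be an integer to be chosen. For words $x,y,z$ with $|z|=L$, define a linear map on functions of words by
$$(A^P\psi)(v)=\frac{\psi(zv)-\psi(z)P(v|yz)}{P(z|x)}.$$
Since $\phi^P_u(zv)=P(z|u)\phi^P_{uz}(v)$, this map takes $\mathcal V_P$ into itself, and
$$A^P(\phi_x^P-\phi_y^P)=\phi^P_{xz}-\phi^P_{yz}. \tag{A.3}$$
Define $A^Q$ likewise, and let $A=(A^P,A^Q)$ act on $\mathcal V_P\times\mathcal V_Q$. We construct one norm in which all these maps contract, and another, sensitive to the difference between $P$ and $Q$, in which they are bounded.

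*The first norm.* For a function $r$ on words, put
$$\|r\|_H=\sup_v|r(v)|+\sup_{v,v'}\rho^{-|v|}|r(vv')-r(v)|,\qquad(D_zr)(v)=r(zv)-r(z).$$
Then $\|rr'\|_H\le\|r\|_H\|r'\|_H$ and $\|D_zr\|_H\le2\rho^L\|r\|_H$. Let $r_u(v)=P(v|u)/P(v)$. By (C2),
$$e^{-B}\le r_u\le e^B,\qquad\Big|\log\frac{r_u(vv')}{r_u(v)}\Big|=\Big|\log\frac{P(v'|uv)}{P(v'|v)}\Big|\le B\rho^{|v|}.$$
So $\|r_u\|_H\le(1+B)e^B$, and
$$|(\psi,\psi')|_1=\|\psi/P\|_H+\|\psi'/Q\|_H$$
is a norm on $\mathcal V_P\times\mathcal V_Q$. We have $P(zv)=P(z)P(v)r_z(v)$ and $r_{yz}(v)=r_z(v)r_y(zv)/r_y(z)$. With $r=\psi/P$, these identities give
$$\frac{A^P\psi}{P}=\frac{r_z}{r_x(z)}\Big\{D_zr-\frac{r(z)}{r_y(z)}D_zr_y\Big\}.$$
The same holds for $Q$. Thus $\|A\|_1\le C_B\rho^L$, where $C_B$ depends only on $B$. Fix $L\ge1$, depending only on $B,\rho,\theta$, so that $C_B\rho^L\le\theta^L/8$.

*The second norm.* Put $\|\psi\|=\sup_v2^{-|v|}|\psi(v)|$ and
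$$|(\psi,\psi')|_2=\|\psi\|+\|\psi'\|+\eta^{-1}\|\psi-\psi'\|.$$
Since $|\log P(v|u)-\log Q(v|u)|\le|v|\eta$, we have
$$\|\phi^P_u-\phi^Q_u\|\le\eta,\qquad\Big|\frac1{P(z|x)}-\frac1{Q(z|x)}\Big|\le\delta^{-L}L\eta. \tag{A.4}$$
Also $\|\phi_u^P\|=\|\phi_u^Q\|=1$, and both $\|\psi(z\,\cdot)\|$ and $|\psi(z)|$ are at most $2^L\|\psi\|$. So $A^P$ and $A^Q$ increase $\|\cdot\|$ by a factor of at most $2(2/\delta)^L$, on all functions of finite norm. Next,
$$(A^P-A^Q)\psi'=\Big\{\frac1{P(z|x)}-\frac1{Q(z|x)}\Big\}\{\psi'(z\,\cdot)-\psi'(z)\phi^P_{yz}\}-\frac{\psi'(z)}{Q(z|x)}(\phi^P_{yz}-\phi^Q_{yz})$$
has norm at most $(2L+1)(2/\delta)^L\eta\|\psi'\|$. Writing $A^P\psi-A^Q\psi'=A^P(\psi-\psi')+(A^P-A^Q)\psi'$, we obtain
$$\|A\|_2\le M:=(2L+3)(2/\delta)^L.$$
This bound does not involve $\eta$.

*Conclusion.* Write $w=w_0z_1\cdots z_r$ with $|w_0|<L$ and $|z_i|=L$, and put
$$\Psi(w)=(\phi^P_{uw}-\phi^P_w,\ \phi^Q_{uw}-\phi^Q_w).$$
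By (A.4), $|\Psi(w_0)|_2\le4$. By (A.3), $\Psi(w)$ is the image of $\Psi(w_0)$ under $r$ maps of the form $A$. Lemma 1, with $\alpha=\theta^L/8$, gives
$$|\Psi(w)|_2\le4\theta^{Lr}(8M\theta^{-L})^{2m+1}\le C^m\theta^{|w|}.$$
Let $p=P(a|w)$ and $p'=P(a|uw)$, and define $q,q'$ likewise. Evaluating $\Psi(w)$ at the word $a$ shows that
$$|q'-q|\le2|\Psi(w)|_2,\qquad|(p'-p)-(q'-q)|\le2\eta|\Psi(w)|_2.$$
Since $p'/p\ge\delta$, $q'/q\ge\delta$ and $|1/p-1/q|\le\eta/\delta$,
$$|g(a|uw)-g(a|w)|\le\frac1\delta\Big|\frac{p'-p}p-\frac{q'-q}q\Big|\le\frac{4\eta}{\delta^2}|\Psi(w)|_2.$$
This proves (2.1).

With the constant in (2.1), let $\ell$ be the least positive integer for which $C^m\theta^{\ell-1}\le1/2$. Then $\ell=O(m)$, and (2.1) gives $\eta\le2\max_{a,|w|<\ell}|g(a|w)|$. Let $D=\max_{|w|=\ell}|P(w)-Q(w)|$. By (C1), $|\log\{P(w)/Q(w)\}|\le\delta^{-\ell}D$ for $|w|=\ell$. Summing over extensions gives the same bound for shorter words. Hence $\eta\le4\delta^{-\ell}D$, which is (2.2). $\square$

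The next lemma is a standard coupling bound, in the spirit of Marton (1996). We prove it to make its uniformity clear.

**Lemma 2.** *Let $P$ and $Q$ satisfy (C1) and (C2). If $F:S^d\to\mathbb R$ changes by at most $b$ when one letter is changed, then*
$$E_Pe^{\lambda(F-E_PF)}\le e^{C\lambda^2db^2}\quad\text{for all real }\lambda. \tag{A.5}$$
*If $w$ is a nonempty word, $d\ge2|w|$, and $\pi,\pi'\ge0$ satisfy $\pi+\pi'\le1$, then*
$$\sum_{\mathbf x}\min\{\pi P(\mathbf x),\pi'Q(\mathbf x)\}\le\exp\Big\{-\frac{d\,|P(w)-Q(w)|^2}{C|w|^2}\Big\}. \tag{A.6}$$

**Proof.** Extend two given words under $P$, one letter at a time, using a maximal coupling at each step. If they currently share a suffix $v$, both laws of the next letter dominate $\exp(-B\rho^{|v|})P(\cdot|v)$. So, at any time, the conditional probability of no further disagreement is at least $\gamma=\exp\{-B/(1-\rho)\}$. The expected number of new disagreements is therefore at most $(1-\gamma)/\gamma$. It follows that $E_P(F|x_1\cdots x_{t-1}a)$ varies by at most $b/\gamma$ with $a$. Hoeffding's (1963) lemma, applied to the increments of the Doob martingale of $F$, gives (A.5).

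For (A.6), classify by comparing $F=f_{\mathbf x}(w)/(d-|w|+1)$ with $\{P(w)+Q(w)\}/2$. Here $b\le2|w|/d$, so (A.5) and Chernoff's inequality bound both error probabilities by the right side of (A.6). $\square$

For $P,Q\in\mathcal G_m$, define the remainder
$$R(\mathbf x)=\log\frac{P(\mathbf x)}{Q(\mathbf x)}-\log\frac{P^{[k]}(\mathbf x)}{Q^{[k]}(\mathbf x)}.$$

**Lemma 3.** *There is a constant $C_0$ such that, with $\varepsilon_0=C_0^m\theta^k$, for all $n\ge1$ and $d\ge k$,*
$$E_P\exp\Big\{\frac1{\varepsilon_0}\Big|\sum_{i=1}^nR(\mathbf X_i)\Big|\Big\}\le2e^{nd\eta^2}.$$

**Proof.** Use (2.1) with $\theta_0=(\rho+\theta)/2$ in place of $\theta$. We have $R=\sum_{t=k+1}^de_t$, where
$$e_t=g(x_t|x_1\cdots x_{t-1})-g(x_t|x_{t-k+1}\cdots x_{t-1}),\qquad|e_t|\le C^m\theta_0^{k-1}\eta.$$
Changing $x_i$ changes each $e_t$ with $i\le t<i+k$ by at most $2C^m\theta_0^{k-1}\eta$. For $t\ge i+k$, it changes only the first term of $e_t$, and by at most $2C^m\theta_0^{t-i-1}\eta$. Since $k\theta_0^k\le C\theta^k$, changing one letter changes $R$ by at most $C^m\theta^k\eta$.

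The mean of $R$ is of second order in $\eta$. To see this, put $\chi(y)=y-1+e^{-y}$ and
$$\kappa(w)=\sum_aP(a|w)g(a|w)=\sum_aP(a|w)\chi(g(a|w)).$$
For $|y|\le\eta\le\log(1/\delta)$, we have $0\le\chi(y)\le\eta^2/\delta$ and $|\chi'(y)|\le\eta/\delta$. By (C2), $\sum_a|P(a|uw)-P(a|w)|\le2B\rho^{|w|}$. With (2.1), these give
$$|\kappa(uw)-\kappa(w)|\le C^m\theta^{|w|}\eta^2.$$
Conditioning each term of $e_t$ on its own context, and using stationarity,
$$E_Pe_t=E_P\{\kappa(X_1\cdots X_{t-1})-\kappa(X_{t-k+1}\cdots X_{t-1})\}.$$
Thus $|E_PR|\le C^m\theta^kd\eta^2$. By (A.5), $E_Pe^{\pm R/\varepsilon_0}\le e^{d\eta^2}$ if $C_0$ is large enough. Independence and $e^{|y|}\le e^y+e^{-y}$ complete the proof. $\square$

We take the constants in Theorems 1 and 2 so large that $C^m\theta^k<1$ implies
$$\varepsilon_0<1\quad\text{and}\quad k\ge2\ell. \tag{A.7}$$
This is possible because $\ell=O(m)$.

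**Proof of Theorem 1.** There is nothing to prove if $\varepsilon\ge1$, so assume $\varepsilon<1$ and (A.7). Write $a_j(\mathbf x)=\pi_jP_j(\mathbf x)$. For $i\ne j$, let $R_{ij}$ and $\eta_{ij}$ correspond to the pair $(P_i,P_j)$, and put
$$\mu_{ij}=\min(a_i,a_j),\qquad\Delta_{ij}=\sum_{\mathbf x}\mu_{ij}(\mathbf x).$$
Then $0<\Delta_{ij}\le\min(1/2,\Delta_B)$. By (2.2) and (A.6), $\Delta_{ij}\le\exp(-d\eta_{ij}^2/C^m)$, so that $2\exp(d\eta_{ij}^2)\le\Delta_{ij}^{-1-C^m}$. Since $\mu_{ij}\le P_i$, Hölder's inequality and Lemma 3 give
$$\sum_{\mathbf x}\mu_{ij}e^{|R_{ij}|}\le\Delta_{ij}^{1-\varepsilon_0}\big(E_{P_i}e^{|R_{ij}|/\varepsilon_0}\big)^{\varepsilon_0}\le\Delta_{ij}^{1-(2+C^m)\varepsilon_0}\le\Delta_{ij}^{1-\varepsilon_1}, \tag{A.8}$$
where $\varepsilon_1=\varepsilon/J^3$. The last step holds if the constant in the theorem is large enough.

Suppose that at $\mathbf x$ the Bayes classifier chooses $i$ and the linear classifier chooses $j\ne i$. Then $0\le\log(a_i/a_j)\le|R_{ij}|$. The additional error at $\mathbf x$ is therefore $a_i-a_j\le\mu_{ij}(e^{|R_{ij}|}-1)$. By (A.8),
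$$\Delta_k-\Delta_B\le\sum_{i<j}\omega(\Delta_{ij}),\qquad\omega(y)=y^{1-\varepsilon_1}-y.$$
The function $\omega$ is concave and nonnegative on $[0,1]$, and $\Delta_{ij}\le\Delta_B\le1-1/J$. Hence $\omega(\Delta_B)\ge\omega(\Delta_{ij})/J$. By Bernoulli's inequality,
$$\Delta_k\le\Delta_B\{1+J^3(\Delta_B^{-\varepsilon_1}-1)\}\le\Delta_B^{1-\varepsilon}.$$
Finally, $\Delta_B^{1-\varepsilon}\le(1-\varepsilon)\Delta_B+\varepsilon$. $\square$

**Proof of Corollary 1.** Every rule considered is linear in $\mathbf T_{\bar k}$, so these rules have VC dimension at most $2s^{\bar k}+1$. Let $\zeta$ be the largest absolute difference between true and empirical error, over these rules and over the whole sample, the folds and their complements.

For a class of sets of VC dimension $D$, the expected largest deviation of the empirical measure of $N$ independent observations is at most an absolute constant times $(D/N)^{1/2}$ (Devroye and Lugosi (2001, Chapters 3 and 4)). Each fold has at least $n/(2V)$ sequences from each class. Thus $E\zeta\le C_V(s^{\bar k}/n)^{1/2}$.

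Let $\Delta^{\mathcal L}(k)$ be the least error of a rule linear in $\mathbf T_k$. Each empirical minimizer has true error at most $\Delta^{\mathcal L}(k)+2\zeta$. So the cross-validation estimate lies between $\Delta^{\mathcal L}(k)-\zeta$ and $\Delta^{\mathcal L}(k)+3\zeta$. The final classifier therefore has error at most $\Delta^{\mathcal L}(\bar k)+6\zeta$, and Theorem 1 bounds $\Delta^{\mathcal L}(\bar k)$. $\square$

**Proof of Theorem 2.** Put $N=nd$. For a source $Q$, let $\mathbf p_Q=(Q(w))_{|w|=\ell}$. Divide $\mathbb R^{s^\ell}$ into a grid of half-open cubes of side $N^{-1/2}$. For each cube that contains $\mathbf p_Q$ for some $Q\in\mathcal G_m$, select one such source. Call the resulting finite set $\mathcal N$.

Let $\hat{\mathbf p}$ be the vector of pooled relative frequencies of words of length $\ell$. By (A.7), it is a function of $\mathbf T$. Let $\hat P$ minimize the Euclidean distance $|\mathbf p_Q-\hat{\mathbf p}|$ over $Q\in\mathcal N$, with a fixed rule for ties. The kernel draws $n$ sequences from the conditional law $\hat P(\cdot|\mathbf T)$.

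Fix $P\in\mathcal G_m$ and put $D_Q=N|\mathbf p_Q-\mathbf p_P|^2$. By (A.5), each coordinate of $\hat{\mathbf p}$ has variance at most $C\ell^2/N$, and it is unbiased. Also,
$$|\mathbf p_{\hat P}-\mathbf p_P|\le2|\hat{\mathbf p}-\mathbf p_P|+(s^\ell/N)^{1/2}.$$
Since $s^\ell\le C^m$ and each cube contributes at most one source,
$$E_PD_{\hat P}\le C^m,\qquad\sum_{Q\in\mathcal N}e^{-D_Q}\le\Big(1+2\sum_{j\ge0}e^{-j^2}\Big)^{s^\ell}\le4^{s^\ell}. \tag{A.9}$$

For $Q\in\mathcal N$, let $R_Q=\sum_iR(\mathbf X_i)$ be the total remainder for the pair $(P,Q)$, and let $Y_Q=E_P(e^{|R_Q|/\varepsilon_0}|\mathbf T)$. The ratio $Q(\mathbf X)/P(\mathbf X)$ is $e^{-R_Q}$ times a function of $\mathbf T$. Hence
$$\log\frac{P(\mathbf X|\mathbf T)}{Q(\mathbf X|\mathbf T)}=R_Q+\log E_P(e^{-R_Q}|\mathbf T).$$
By Jensen's inequality and $\varepsilon_0<1$, both $E_P(|R_Q|\mid\mathbf T)$ and $|\log E_P(e^{-R_Q}|\mathbf T)|$ are at most $\varepsilon_0\log Y_Q$. Now $\hat P$ is a function of $\mathbf T$, and $\mathbf T$ has the same law under $P$ and $P'$. Therefore
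$$E_P\Big|\log\frac{P(\mathbf X)}{P'(\mathbf X)}\Big|\le2\varepsilon_0E_P\log Y_{\hat P}. \tag{A.10}$$

By Lemma 3 and (2.2), $E_PY_Q\le2e^{aD_Q}$ for all $Q$, with $a=C^m$. Moreover,
$$\log Y_{\hat P}\le(a+1)D_{\hat P}+\log\sum_{Q\in\mathcal N}Y_Qe^{-(a+1)D_Q}.$$
Taking expectations, and using Jensen's inequality and (A.9),
$$E_P\log Y_{\hat P}\le(a+1)E_PD_{\hat P}+\log2+s^\ell\log4\le C^m.$$
With (A.10), this proves the main assertion, and the bound on the divergence follows. The total variation distance equals $E_P(1-P'/P)_+$, which is at most $E_P|\log(P/P')|$. $\square$

The examples use two properties of $U_1$ and $U_2$.

**(U1)** *No nonempty proper prefix of either word is a suffix of either word.* Such a prefix would end in 1, and so would begin with 00. But 00 occurs only at the start of each word. In particular, occurrences of these words in a sequence never overlap.

**(U2)** *Replacing an occurrence of $U_1$ by $U_2$ does not change $\mathbf T_k$.* Both words arise from $00\,1^{k+1}0\,1^k01$ by lengthening a run of at least $k$ ones. In any context, this adds one occurrence of $1^k$ and changes no other count of a word of length $k$. The two words also agree in their first $k+3$ letters.

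**Proof of Proposition 2.** Take hidden states $0,1,\ldots,h$. From 0 or $h$, the chain moves to 1 with probability $\beta$, and to 0 otherwise. From $1\le i<h$ it moves to $i+1$. Each state $i\ge1$ has stationary probability $\beta/\mu$, where $\mu=1+\beta(h-1)$. Under $P_j$, state 0 emits a uniform letter and state $i\ge1$ emits the $i$th letter of $U_j$. There are $h+1=2k+8$ states, so (C3) holds. We take $\beta=c_0^h$, with $c_0$ a small constant.

We first show that $P_j$ is Markov of order $h-1$. Let $|w|\ge h-1$ and $b=(1-\beta)/s$. A hidden path compatible with $w$ contributes to $P_j(w)$ the product of $\mu^{-1}$, a factor $b$ for each visit to 0, and a factor $\beta$ for each complete or truncated copy of $U_j$ that it emits. No copy is truncated at both ends. By (U1), the choices of a truncated copy at the left end, a truncated copy at the right end, and a subset of the complete occurrences never conflict. Hence
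$$P_j(w)=\mu^{-1}b^{|w|}(1+\beta b^{-h})^{f_w(U_j)}F_1(w)F_2(w),$$
where $F_1$ and $F_2$ depend only on the first and the last $h-1$ letters of $w$, respectively. So $P_j(a|w)$ depends only on $a$ and the last $h-1$ letters of $w$.

It follows that the left side of (C2) vanishes when $|w|\ge h-1$. For shorter $w$, it is unchanged if we keep only the last $h-1$ letters of $u$ and the first $h-1$ letters of $v$. Thus (C1) and (C2) involve only words $x$ of length at most $3h$. A window of that length contains a nonzero hidden state with probability at most $3h^2\beta$, and otherwise its letters are independent and uniform. So
$$|s^{|x|}P_j(x)-1|\le\zeta:=3h^2\beta s^{3h}.$$
Choose $c_0$ so that, for every $h$, we have $\zeta\le1/2$, $8\zeta\le B\rho^h$, $e^{-4\zeta}\ge s\delta$ and $h\beta\le0.1$. Then $|\log\{s^{|x|}P_j(x)\}|\le2\zeta$, and (C1) and (C2) follow.

Couple the two sources by using the same hidden path and the same letters in state 0. If the hidden states at times 1 and $d$ are both 0, the two sequences have the same $\mathbf T_k$, by (U2). The two laws of $\mathbf T_k$ are thus within $2h\beta$ in total variation. Any classifier based on $\mathbf T_k$ therefore errs with probability at least $1/2-h\beta\ge0.4$.

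In the same coupling, each inserted copy creates exactly one more occurrence of $1^{k+2}$ under $P_1$ than under $P_2$. So $P_1(1^{k+2})-P_2(1^{k+2})=\beta/\mu\ge\beta/2$. By (A.6), $\Delta_B\le0.1$ for $d\ge C^k$. $\square$

**Proof of Proposition 3.** Let $Q$ be the source of independent uniform letters. Put $\tau=\tau_0/\sqrt d$, where $\tau_0\le1/4$ is a small constant. The stationary source $P$ has a hidden type, I or II. The next letter is 1 with probability $1/s$ under type I and $\rho/s$ under type II, and the other letters are equally likely. After a 1 the type is retained. After any other letter it is drawn afresh, and is II with probability $\tau$.

The past and the future are independent given the type, so $P$ has rank at most 2. It is an HMM whose three states are "not 1", "1 of type I" and "1 of type II".

The stationary odds of type II are at most $\tau/(1-\tau)$. An observed 1 multiplies the conditional odds by $\rho$, and any other letter resets them to $\tau/(1-\tau)$. Hence
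$$|sP(a|w)-1|\le2\tau\rho^j\quad\text{if }w\text{ ends in }1^j,\ j\ge0. \tag{A.11}$$
Also, $P(a|uw)=P(a|w)$ unless $w$ consists only of ones. Summing over the letters of $v$ bounds the left side of (C2) by $8\tau\rho^{|w|}/(1-\rho)$. So $P\in\mathcal G_2$ for small $\tau_0$.

Let $\Lambda=P(\mathbf X)/Q(\mathbf X)$ for one sequence of length $d$. By (A.11) and successive conditioning,
$$E_Q\Lambda^3\le(1+16\tau^2)^d\le3.$$

Under $P$, the probability of $1^r0$ following a 0 is $s^{-r}(b_1+b_2\rho^r)$, where $b_1=(1-\tau)/s$ and $b_2=\tau(s-\rho)/\{s(s-1)\}$. Replacing an occurrence of $U_2$ by $U_1$ therefore multiplies $P(\mathbf x)$ by
$$\frac{(b_1+b_2\rho^{k+2})(b_1+b_2\rho^k)}{(b_1+b_2\rho^{k+1})^2}=1+\gamma,\qquad\gamma=\frac{b_1b_2(1-\rho)^2\rho^k}{(b_1+b_2\rho^{k+1})^2}\in[c\tau\rho^k,1].$$

Let $Z$ be the sequence obtained from $\mathbf X$ by replacing every $U_1$ by $U_2$. By (U2), $\mathbf T_k$ is a function of $Z$. By (U1), replacements neither create nor destroy positions occupied by one of the two words. Given $Z$, these positions therefore carry $U_1$ independently, with probability $1/2$ under $Q$ and $(1+\gamma)/(2+\gamma)$ under $P$. Put $\xi=f_{\mathbf X}(U_1)-f_{\mathbf X}(U_2)$. Then $E_Q(\xi|Z)=0$ and $E_Q\xi^2\le d$. By (C1) and $d-h+1\ge d/h$,
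$$E_P\xi\ge\frac\gamma3(d-h+1)\delta^h\ge c^k\sqrt d.$$
Let $\bar\Lambda=E_Q(\Lambda|Z)$. Since $E_P\xi=E_Q\{(\Lambda-\bar\Lambda)\xi\}$, the Cauchy–Schwarz inequality gives, with a new $c$,
$$\nu:=\tfrac12E_Q(\Lambda-\bar\Lambda)^2\ge c^k.$$

Give $P$ and $Q$ the priors $1/(1+t)$ and $t/(1+t)$. The best classifier based on $Z$ has excess risk $e(t)/(1+t)$, where
$$e(t)=E_Q\min(\bar\Lambda,t)-E_Q\min(\Lambda,t)=E_Q(\Lambda-t)_+-E_Q(\bar\Lambda-t)_+.$$
We have $\int_0^\infty e(t)\,dt=\nu$ and $0\le e(t)\le E_Q\Lambda^3/t^2\le3/t^2$. Put $t_0=6/\nu$, which exceeds 1. The integral over $t>t_0$ is at most $\nu/2$, so $e(t)\ge\nu/(2t_0)$ for some $t\in(0,t_0]$. For this $t$ the excess risk is at least $\nu/(4t_0^2)=\nu^3/144$, and the proposition follows. $\square$

**Proof of Theorem 3.** Take $\theta=\sqrt\rho$. All three lengths are at most $d$, and clearly $k_{\rm all}\le k_{\rm lin}$. Applying the Bayes classifier to the output of a kernel shows that $k_{\rm all}\le k_{\rm suf}$, since randomization does not lower the least misclassification probability.

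Theorems 1 and 2 bound $k_{\rm lin}$ and $k_{\rm suf}$ by $C\{m+\log(1/\varepsilon)\}$. Next, (2.3) follows by applying (C2) to each letter. Write $b=Bd\rho^{k-1}$ for its right side. Then $|R|\le2b$, and the argument following (A.8) gives $\Delta_k-\Delta_B\le e^{2b}-1$. Also, $P^{[k]}$ is constant on each level set of $\mathbf T_k$, so $P(\cdot|\mathbf T_k)$ is within a factor $e^{2b}$ of the uniform law on that set. The uniform kernel thus has total variation error at most $2b$. Hence both lengths are also at most $C\{\log d+\log(1/\varepsilon)\}$, and the upper bound is proved.

By Proposition 2, the requirement defining $k_{\rm all}$ fails whenever $2k+8\le m$ and $C^k\le d$. By Proposition 3, it fails whenever $2k+7\le d$ and $c^k>\varepsilon$. Together with $k_{\rm all}\ge1$, these give, with a new $c$,
$$k_{\rm all}\ge c\min(m,\log d)\qquad\text{and}\qquad k_{\rm all}\ge c\min\{d,\log(1/\varepsilon)\}.$$
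Averaging the two inequalities gives the lower bound. For $m\ge3$, all sources used here are HMMs with at most $m$ states, which proves the last assertion. $\square$
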